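# Multiway Cuts Determine the Privacy-Utility Trade-off of Decentralized Learning with Finite Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who share unlimited secret randomness with their neighbors can train a differentially private model as accurately as a trusted curator. Users who share none lose a factor of $n$. We determine the trade-off between these two extremes. For every graph, every assignment of secret lengths to its edges, and every dimension, we identify the minimax error of smooth strongly convex learning against an eavesdropper. Up to polylogarithmic factors in the error and in the lengths, it equals an explicit multiway-cut parameter of the graph. The lower bound holds for all interactive protocols, and a single algorithm attains it on all graphs. In dimension $d$, central accuracy requires about $d$ secret bits per edge on a ring, $\min\{d,\varepsilon\sqrt{nd}\}$ on a torus, and $\min\{d,n\varepsilon^2\}$ on an expander. On the complete graph, polylogarithmically many bits per edge suffice, even against $n/3$ colluding users and with no computational assumption.

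## 1 Introduction

Private learning without a trusted party is expensive. With $n$ users and $d$ parameters, strongly convex learning has error about $d/(n^2\varepsilon^2)$ under central differential privacy (CDP). Under local differential privacy (LDP) the error is $d/(n\varepsilon^2)$.

Allouah et al. (2024) showed that pairwise secrets close this gap on every connected graph. They introduced *secret-based local differential privacy* (SecLDP), where the adversary sees every message but not the randomness shared by neighbors. Their algorithm Decor masks gradients with Gaussian vectors that cancel in pairs.

Secrets are thus the resource that replaces trust, and Decor uses a great deal of it: $dT$ shared real numbers per edge over $T$ iterations. In practice these numbers are expanded from a short seed, and the guarantee becomes computational. This leaves open how much accuracy a given number of secret bits buys, and whether topology matters once secrets are finite.

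**Contributions.** We answer both questions for an eavesdropper. Let edge $e$ carry $k_e$ secret bits. We define a cut parameter $\Lambda(k)$ and prove that the minimax error is $\Lambda(k)/n^2$, up to polylogarithmic factors in the error and in $k$ (Corollary 5).

The parameter has a simple meaning. Suppose a set $S$ of users shares $b\le d$ secret bits with the rest of the network. The set can add its own privacy noise, at variance $d/\varepsilon^2$. Alternatively, it can compress its contribution through those $b$ bits, at variance $d|S|^2/b$. We show that it must pay the smaller cost unless it is ignored altogether, that the costs of disjoint sets add up, and that there is no other obstruction.

The lower bound allows any number of rounds and messages of any length, and it extends to colluding users. It implies that secrets of $k$ bits on a graph of maximum degree $\Delta$ improve on LDP by a factor of at most $O(1+\Delta k/\varepsilon^2)$ in high dimension. Short seeds on sparse graphs therefore cannot give central accuracy with information-theoretic privacy.

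The upper bound replaces Gaussian masks by sparse random reports. These are mixed inside pools of users, chosen according to the cuts of the graph. On the ring, the torus and the complete graph, we also attain the optimal rate against curious users (Theorem 7).

### 1.1 Related Work

**Correlated noise.** Canceling noise was used for averaging by Sabater et al. (2022) and for learning by Allouah et al. (2024); see also Pathegama et al. (2026). To our knowledge, this literature does not determine the accuracy attainable with a limited number of shared bits.

**Secret length.** Shannon (1949) proved that perfect secrecy needs a key as long as the message. Nitinawarat et al. (2010) related key generation from pairwise secrets to partitions of the graph. Zhao and Sun (2022) found the key rates of exact secure summation. Our interest is in the regime where secrets are too short for exact summation.

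**Communication.** Chen et al. (2022) determined the communication needed with a secure aggregator. With a trusted shuffler, about $\min\{d,n\varepsilon^2\}$ messages per user suffice for central accuracy (Chen et al., 2023; Asi et al., 2024). The idea that secretly sampled coordinates amplify privacy comes from this line of work. We have neither a shuffler nor an aggregator, and must decide which users can afford to mix their reports.

**Techniques.** Our algorithm uses the graph decomposition of Räcke (2002), sorting networks, and Poisson noise in the spirit of Agarwal et al. (2021). Our lower bound starts from the conditional independence argument of Chan et al. (2012) and the Fisher information method of Barnes et al. (2020). It converts Fisher information into mutual information through a log-Sobolev inequality, as in Aras et al. (2019). A direct Fisher bound would credit a secret bit once for every user behind a cut. We use a three-level prior so that it is credited only once.

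## 2 Problem Statement

The users $[n]$, $n\ge2$, are the vertices of a connected graph $\mathcal G$. User $i$ holds a loss $\mathcal L_i$ on the unit ball of $\mathbb R^d$. Each loss is $1$-strongly convex and $\kappa$-smooth, with gradients of norm at most $2$. The goal is to minimize $\mathcal L=\frac1n\sum_i\mathcal L_i$, whose minimum is $\mathcal L_\star$. Every point of the ball has excess loss at most $2$. Mean estimation is the special case $\mathcal L_i(w)=\frac12\|w-x_i\|^2$ with $\|x_i\|\le1$.

Throughout, $0<\varepsilon\le1$ and $0<\delta\le\min\{1/2,\varepsilon^2/d\}$. The symbol $\gtrsim$ hides absolute constants. The symbol $\widetilde O$ hides a fixed polynomial in $\log(nd/\delta)$ and $\kappa$. Like Allouah et al., we regard $\kappa$ as a constant.

**Finite secrets.** The endpoints of edge $e$ share a uniform string of $k_e\ge0$ bits. These strings are independent of one another and of the data. Users have unlimited private randomness. They exchange arbitrary finite messages in any number of rounds, and the final model $\widehat w$ is a function of the transcript.

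**Definition 1 (SecLDP; Allouah et al., 2024).** The *view* of a coalition $I$ consists of the whole transcript and the secrets and coins of its members. A protocol is $(\varepsilon,\delta)$-SecLDP at level $q$ if, for every $|I|\le q$ and $i\notin I$, this view is $(\varepsilon,\delta)$-differentially private under replacement of $\mathcal L_i$.

Level $0$ is an external eavesdropper, and level $1$ adds a curious user. Let $R_q(k)$ be the infimum, over protocols private at level $q$, of the worst-case value of $\mathbb E\mathcal L(\widehat w)-\mathcal L_\star$.

**The cut parameter.** For $S\subseteq[n]$, let
$$b_q(S)=\min_{I\subseteq[n]\setminus S,\ |I|\le q}\ \sum_{i\in S,\ j\notin S\cup I}k_{ij},$$
where $k_{ij}=0$ for non-edges. This counts the secret bits leaving $S$ that stay hidden from the best-placed coalition.

**Definition 2.** With the convention $x/0=\infty$,
$$\Lambda_q(k)=\max_{r\ge1}\ \max_{S_1,\dots,S_r}\ \min_{j\le r}\ \min\left\{r^2|S_j|^2,\ \frac{rd}{\varepsilon^2},\ \frac{rd\,|S_j|^2}{b_q(S_j)}\right\}.$$
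The inner maximum is over disjoint nonempty sets with $b_q(S_j)\le d$ for all $j$. We write $b=b_0$ and $\Lambda=\Lambda_0$.

The three terms are the costs of ignoring the sets, adding noise in each, and compressing each. The single set $[n]$ gives the CDP value $\min\{n^2,d/\varepsilon^2\}$. When $k=0$, the singletons give the LDP value $\min\{n^2,nd/\varepsilon^2\}$.

## 3 Pooled Gradient Descent

If $d\ge n^2\varepsilon^2$, then $\Lambda=n^2$ and the algorithm outputs $0$. In the rest of this section $d<n^2\varepsilon^2$, so that $\Lambda\ge d/\varepsilon^2$. We use two known results.

**Fact A (Räcke, 2002).** Every graph with capacities $k_e$ has a laminar family of *clusters* with the following properties. The maximal clusters are the components of the graph of positive-capacity edges. Every singleton is a cluster, and every vertex lies in $O(\log n)$ clusters. If a set of pairwise demands sends at most $b(S)$ units across the boundary of each cluster $S$, it has a fractional routing with load $O(\log^3n)\,k_e$ on each edge.

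**Fact B (Kashin representations; Lyubarskii and Vershynin, 2010).** There are an absolute constant $K$ and a $d\times2d$ matrix $U$ of operator norm at most $1$ such that every vector of norm at most $2$ equals $Kd^{-1/2}Uz$ for some $z\in[-1,1]^{2d}$.

Order the users so that every cluster is an interval. A set $S$ *splits* a set $P$ if $P$ meets both $S$ and its complement. The first step is to choose pools whose traffic every cut can carry.

**Lemma 1 (Pools).** One can discard $O(\sqrt\Lambda\log^3n)$ users and partition the others into $O((\varepsilon^2\Lambda/d)\log^4n)$ pools so that every cluster $S$ satisfies
$$\sum_{P\text{ split by }S}\min\{d,\ 1+\varepsilon^2|P|\,|P\cap S|\}\le O(\log n)\,b(S).\tag{1}$$

Discarded users contribute no data, but they still relay messages. Set
$$T=\lceil6\kappa\ln n\rceil,\qquad \ell=\ln(2/\delta),\qquad \gamma=\frac1{48\ell\sqrt T}.$$
For a pool of size $g$, set
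$$t=\frac1g+\varepsilon^2g,\qquad \beta=\gamma\varepsilon\sqrt{g/t}.$$
Then $\beta\le\gamma\le1/2$ and $\beta/g\le\gamma\varepsilon$.

**Algorithm 1 (Pooled gradient descent).** Start at $w=0$ and repeat $T$ times:

1. Each pooled user $i$ writes $\nabla\mathcal L_i(w)=Kd^{-1/2}Uz_i$ with $z_i\in[-1,1]^{2d}$.
2. For each of the $4d$ *types* $(c,\pm)$, $c\in[2d]$, she draws an independent Poisson number of *tokens* with mean $t(1\pm\beta z_{i,c})/(4d)$.
3. Each pool $P$ computes its token histogram $(H_+,H_-)$ by the merge below, and publishes it.
4. Everyone computes $\widehat G_P=\frac{2K\sqrt d}{t\beta}\,U(H_+-H_-)$ for each pool, and $\widehat G=\frac1n\sum_P\widehat G_P$.
5. Everyone replaces $w$ by the projection of $w-\widehat G/(2\kappa)$ onto the unit ball.

**The merge.** It may be that no single user has enough secret bits to receive a whole pool's tokens, so the histogram is stored in distributed form. Let
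$$h=\lceil\log_2(16n^3T/\delta)\rceil,\qquad s(m)=\min\{4d,\ \lceil6tm\rceil+h\}.$$
Each user stores her histogram in $s(1)$ *slots*. A slot holds a record (type, count) or a blank, and it stays at that user throughout.

Build a balanced binary tree on the members of the pool, in order. At a node $Q$ with children $Q_1,Q_2$, take the $s(|Q_1|)+s(|Q_2|)\ge s(|Q|)$ slots of the children. Sort their contents by type with Batcher's (1968) network, which has depth $O(\log^2(8d))$. Combine adjacent records of equal type, and sort again to move blanks to the end. The first $s(|Q|)$ slots become the slots of $Q$.

Excess records are dropped, and counts are capped at $\lceil6tg\rceil+h$. Records travel between slots on fixed paths, encrypted on each edge by a one-time pad. Only the root's final slots are published.

## 4 Privacy Analysis

The communication schedule does not depend on the data. The eavesdropper therefore learns only the pool histograms, in which each user's tokens are hidden among those of the others.

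**Theorem 2.** Algorithm 1 can be routed so that it consumes $\widetilde O(k_e)$ secret bits on each edge $e$, and none where $k_e=0$. It is $(\varepsilon,\delta)$-SecLDP against an external eavesdropper.

## 5 Utility Analysis

### 5.1 Convergence Analysis

Every pool contributes variance $\widetilde O(d/\varepsilon^2)$, whatever its size. Lemma 1 then gives the following bound.

**Theorem 3.** Algorithm 1 has expected excess loss $\widetilde O(\Lambda(k)/n^2)$.

### 5.2 Privacy-utility Trade-off

No protocol does substantially better, even for mean estimation.

**Theorem 4.** Let $C=6400$. For every graph, every $k$ and every $q$,
$$R_q(k)\gtrsim\Lambda_q(Ck)/n^2.$$

Theorems 2, 3 and 4 together give our main result.

**Corollary 5.** There is an integer $\lambda=\widetilde O(1)$ such that, for every graph and all secret lengths $k$,
$$R_0(k)\gtrsim\frac{\Lambda(Ck)}{n^2}\qquad\text{and}\qquad R_0(\lambda k)\le\lambda\,\frac{\Lambda(k)}{n^2}.$$

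**Tightness.** The bounds match after rescaling both the error and the secret lengths. Rescaling the lengths matters because the trade-off drops sharply once a cut can carry $d$ numbers. Corollary 6 shows this on the ring.

Applying Theorem 4 to singletons gives a limit on short seeds. If every user holds at most $B\le d/C$ secret bits, then
$$R_0\gtrsim\min\left\{1,\ \frac d{n(B+\varepsilon^2)}\right\}.$$

## 6 Standard Topologies

Suppose that every edge carries $k$ bits.

**Corollary 6.** Up to $\widetilde O(1)$ factors,
$$R_0=\min\left\{1,\ \frac d{n^2\varepsilon^2}+E\right\},$$
where $E$ is as follows.

| Graph | Extra error $E$ | Bits per edge for the CDP rate, when $d\ll n^2\varepsilon^2$ |
|---|---|---|
| Ring | $\dfrac d{n\varepsilon\sqrt k}$ | $d$ |
| $\sqrt n\times\sqrt n$ torus | $\min\left\{\dfrac d{n(\varepsilon k)^{2/3}},\dfrac{d^2}{nk^2}\right\}$ | $\min\{d,\ 1+\varepsilon\sqrt{nd}\}$ |
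| Bounded-degree expander | $\dfrac d{nk}$ | $\min\{d,\ 1+n\varepsilon^2\}$ |
| Complete graph | $0$ | $1$ |

The first three rows hold for $\lambda\le k\le d/(C\Delta)$, where $\Delta$ is the maximum degree. For $k\ge2\lambda d$ they hold with $E=0$. The last row holds for all $k\ge\lambda$. The last column is also up to $\widetilde O(1)$ factors, and constants for expanders depend on the degree and expansion.

The ring, torus and complete graph are the topologies tested by Allouah et al. On these, protection against curious users costs only $\widetilde O(1)$ factors more.

**Theorem 7.** With a larger $\lambda=\widetilde O(1)$, the rates of Corollary 6 hold for $R_1$ on the ring and the torus. On the complete graph they hold for $R_q$ whenever $q\le n/3$.

## 7 Conclusion

With finite secrets, the distance between local and central privacy is governed by the multiway cuts of the network. We determined this dependence for every graph against an eavesdropper, up to polylogarithmic factors.

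Against colluding users, our lower bound holds on every graph, but we match it only in the cases of Theorem 7. The general case remains open, including the cost of a colluding majority. We have not optimized the number of rounds, the logarithmic factors, or the dependence on $\kappa$.

# Appendix

Appendix A proves Lemma 1 and Theorem 2. Appendix B proves Theorem 3, and Appendix C proves Theorem 4. Appendix D proves the results of Section 6.

## A Privacy Analysis

### A.1 Proof of Lemma 1

Call a cluster *light* if $b(S)\le d$, and give it the weight
$$\omega(S)=\min\{1,\ \varepsilon^2|S|^2/b(S)\}.$$
Call a light cluster *closed* if $\omega(S)=1$. Every cluster with $b(S)=0$ is closed, so the maximal clusters are closed. Put $N=\varepsilon^2\Lambda/d\ge1$.

*Discarding users.* There are at most $2n$ clusters, so those with $\omega<1/n$ have total weight at most $2$. Sort the other light clusters into $O(\log^3n)$ buckets according to depth, $\lfloor\log_2|S|\rfloor$ and $\lfloor\log_2\omega(S)\rfloor$. Clusters in one bucket are disjoint.

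Suppose a bucket has $r$ clusters, smallest size $a$ and smallest weight $\omega$. By Definition 2,
$$\min\{r^2a^2,\ r\omega d/\varepsilon^2\}\le\Lambda.$$
If $r^2a^2\le\Lambda$, discard all users of the bucket. There are at most $2ra\le2\sqrt\Lambda$ of them. Otherwise the bucket has total weight at most $2r\omega\le2N$.

In total we discard $O(\sqrt\Lambda\log^3n)$ users. The light clusters that still contain a retained user have total weight $\Omega_\star=O(N\log^3n)$.

*Forming pools.* For a retained user $i$, let $A(i)$ be the smallest closed cluster containing her. Let $g_i$ be the largest power of two such that $g_i\le n$ and $g_i\le|S|/\omega(S)$ for every light, non-closed cluster $S\ni i$.

Group the retained users by the pair $(A(i),g_i)$. Cut each group, in order, into pools of $g_i$ users, allowing the last pool to be smaller. We have
$$\frac1{g_i}\le\frac2n+2\sum_{\text{light }S\ni i}\frac{\omega(S)}{|S|},$$
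so there are at most $\sum_i1/g_i\le2+2\Omega_\star$ full pools. There are at most $\Omega_\star(1+\log_2n)$ groups, and each has at most one smaller pool. This proves the bound on the number of pools.

*Proof of (1).* Suppose that $S$ splits $P$, and take $i\in P\cap S$. The cluster $A(i)$ contains $P$, so by laminarity it strictly contains $S$. Hence $S$ is not closed, and $A(i)$ is the smallest closed cluster containing $S$.

All pools split by $S$ therefore have the same value of $A$. Since $S$ is an interval, it splits at most two pools for each value of $g_i$. It thus splits $O(\log n)$ pools in total.

If $b(S)>d$, this already gives (1). If $S$ is light and not closed, then $b(S)\ge1$ and
$$\sum_P\varepsilon^2|P|\,|P\cap S|\le\sum_{\text{retained }i\in S}\varepsilon^2g_i\le\frac{\varepsilon^2|S|^2}{\omega(S)}=b(S).$$
So (1) holds in this case too. ∎

### A.2 Privacy of the histograms

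**Lemma 8.** Let $P$ be a pool of size $g$, and let $P'\subseteq P$ have size $g'\ge g/4$. Releasing the exact token histogram of $P'$ at $T$ adaptively chosen points is $(\varepsilon,\delta/2)$-differentially private for the members of $P'$.

*Proof.* Fix one iteration. The entries of the histogram are independent Poisson variables. Their means are at least $tg'(1-\beta)/(4d)$ and sum to $tg'$. Replacing one user changes each mean by at most $2t\beta/(4d)$. It therefore multiplies each mean by some $1+u$ with
$$|u|\le4\beta/g'\le16\gamma\varepsilon.$$

Let $\alpha=1+2\ell/\varepsilon$. Then $2\le\alpha\le3\ell/\varepsilon$ and $\alpha|u|\le1$. A direct computation and Taylor's theorem give
$$D_\alpha\big(\mathrm{Poi}(\nu(1+u))\,\|\,\mathrm{Poi}(\nu)\big)=\frac{\nu\,[(1+u)^\alpha-1-\alpha u]}{\alpha-1}\le\frac e2\,\alpha\nu u^2.$$
Summing over types bounds the Rényi divergence of one iteration by
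$$8e\,\alpha t\beta^2/g'\le87\alpha\gamma^2\varepsilon^2.$$

Rényi bounds add under adaptive composition, so the total is at most $87T\alpha\gamma^2\varepsilon^2\le\varepsilon/2$. Conversion to approximate privacy with parameter $\delta/2$ adds $\ell/(\alpha-1)=\varepsilon/2$ (Mironov, 2017). ∎

### A.3 Proof of Theorem 2

*Secret consumption.* Fix a cluster $S$ and a pool $P$. The merge at a node $Q$ sends records across the boundary of $S$ only if $S$ splits $Q$. Since $S$ is an interval, there are at most two such nodes per level of the pool's tree.

For such a node, $Q\cap S$ is a disjoint union of $O(\log n)$ proper descendants of $Q$. Any slot used at $Q$ and located in one of these descendants is a slot of that descendant. So the merge uses at most $O(\log n)\,s(|P\cap S|)$ slots located in $S$.

Each slot sends and receives $\widetilde O(1)$ records in a merge, and
$$s(|P\cap S|)=\widetilde O\big(\min\{d,\ 1+\varepsilon^2|P|\,|P\cap S|\}\big).$$
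By (1), at most $\widetilde O(b(S))$ records cross the boundary of $S$ over all pools and iterations.

Fact A gives a fractional routing with load $\widetilde O(k_e)$. Choose one path for each record independently according to this routing. By the Chernoff and union bounds, some choice has load $\widetilde O(k_e)+O(\log n)=\widetilde O(k_e)$ on every edge with $k_e\ge1$. Other edges are unused. Fix such a choice. A record has $\widetilde O(1)$ bits, which proves the first claim.

*Privacy.* The number of tokens drawn by a node $Q$ is Poisson with mean $t|Q|$, whatever the data. Say that an *overflow* occurs if this number exceeds $\lceil6t|Q|\rceil+h$ for some node in some iteration. We have $\Pr[\mathrm{Poi}(\nu)\ge x]\le2^{-x}$ for $x\ge6\nu$. There are at most $2n$ nodes, so
$$\Pr[\text{overflow}]\le2nT2^{-h}\le\frac\delta{8n^2}.\tag{2}$$

The ciphertexts are uniform strings of fixed lengths, independent of the tokens. Without overflow, each published list is the sorted form of the exact pool histogram. The transcript is therefore within total variation $\delta/8$ of a post-processing of the exact histograms.

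Each user's data enters at most one pool. By Lemma 8, the transcript is private with parameters $\varepsilon$ and $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

## B Convergence Analysis

*Proof of Theorem 3.* The case $d\ge n^2\varepsilon^2$ is immediate. Otherwise, we analyze the algorithm with exact histograms. By (2), this changes the expected excess loss by at most $1/n^2$.

*Gradient error.* We have $\mathbb E(H_+-H_-)=\frac{t\beta}{2d}\sum_{i\in P}z_i$, so $\widehat G_P$ is unbiased for $\sum_{i\in P}\nabla\mathcal L_i(w)$. The variances of the entries of $H_+-H_-$ sum to $tg$. The mean squared error of $\widehat G_P$ is thus at most
$$\frac{4K^2d}{t^2\beta^2}\,tg=\frac{4K^2d}{\gamma^2\varepsilon^2}.$$
Pools are independent given $w$, and each discarded user adds a bias of norm at most $2/n$. By Lemma 1, the error $\zeta=\widehat G-\nabla\mathcal L(w)$ satisfies
$$\mathbb E\|\zeta\|^2=\widetilde O(\Lambda/n^2).$$

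*Descent.* The next iterate $w^+$ minimizes $\langle\widehat G,u-w\rangle+\kappa\|u-w\|^2$ over the ball. For every $u$ in the ball, smoothness and Young's inequality give
$$\begin{aligned}
\mathcal L(w^+)&\le\mathcal L(w)+\langle\widehat G,w^+-w\rangle+\kappa\|w^+-w\|^2+\frac{\|\zeta\|^2}{2\kappa}\\
&\le\mathcal L(w)+\langle\nabla\mathcal L(w),u-w\rangle+\frac{3\kappa}2\|u-w\|^2+\frac{\|\zeta\|^2}\kappa.
\end{aligned}$$
Take $u=w+(w_\star-w)/(3\kappa)$, where $w_\star$ is the minimizer. Strong convexity gives
$$\langle\nabla\mathcal L(w),w_\star-w\rangle\le\mathcal L_\star-\mathcal L(w)-\tfrac12\|w_\star-w\|^2.$$
The quadratic terms cancel, leaving
$$\mathcal L(w^+)-\mathcal L_\star\le\Big(1-\frac1{3\kappa}\Big)(\mathcal L(w)-\mathcal L_\star)+\frac{\|\zeta\|^2}\kappa.$$
After $T$ iterations, the expected excess loss is at most $2/n^2+\widetilde O(\Lambda/n^2)$. Since $\Lambda\ge1$, the theorem follows. ∎

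## C Privacy-utility Trade-off

### C.1 Information inequalities

Information is measured in nats. The observations $V$ and $W$ below take countably many values.

**Lemma 9.**

(a) Suppose $Y$ has independent coordinates, each of which is standard Gaussian or centered with values in $[-1,1]$. Then $\mathbb E\|\mathbb E[Y\mid W]\|^2\le2I(Y;W)$.

(b) Let $\theta\sim\mathcal N(\theta_0,I_d)$ and $\xi_1,\dots,\xi_m\sim\mathcal N(0,I_d)$ be independent. If $W$ depends on them only through $(\theta+\xi_i)_{i\le m}$, then
$$I(\theta;W)\le\frac12\,\mathbb E\Big\|\sum_i\mathbb E[\xi_i\mid W,\theta]\Big\|^2.$$

(c) Let $\xi\sim\mathcal N(0,I_d)$. Suppose the channel from $\xi$ to $V$ is $(\varepsilon,\delta)$-differentially private for all pairs of inputs. Then $\mathbb E\|\mathbb E[\xi\mid V]\|^2\le16\varepsilon^2$.

*Proof.* (a) We have $\mathbb Ee^{\langle u,Y\rangle}\le e^{\|u\|^2/2}$ for all $u$. By the Donsker–Varadhan inequality, the relative entropy of the posterior given $W=w$ from the prior is at least
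$$\langle u,\mathbb E[Y\mid w]\rangle-\|u\|^2/2.$$
Take $u=\mathbb E[Y\mid w]$ and average over $w$.

(b) Let $f_w(\theta)=\Pr[W=w\mid\theta]$. Differentiating the Gaussian densities gives
$$\nabla\ln f_w(\theta)=\sum_i\mathbb E[\xi_i\mid w,\theta].$$
The Gaussian log-Sobolev inequality (Gross, 1975) states that
$$\mathbb E[f\ln(f/\mathbb Ef)]\le\tfrac12\,\mathbb E[f\|\nabla\ln f\|^2].$$
Apply it to each $f_w$ and sum over $w$.

(c) Let $\rho(\xi,v)=\Pr[v\mid\xi]/\Pr[v]$. Let $\bar\rho$ be $\rho$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, and put $\eta=\rho-\bar\rho$. Below, $\mathbb E_\xi$ and $\mathbb E_v$ refer to the marginal laws.

The privacy inequalities also hold between the law of $V$ given $\xi$ and its marginal law. Hence $\mathbb E_v|\eta|\le2\delta$ for every $\xi$. Also $\mathbb E_\xi|\eta|\le\mathbb E_\xi|\rho-1|\le2$ for every $v$. Now write
$$\mathbb E[\xi\mid v]=\mathbb E_\xi[\xi(\bar\rho-1)]+\mathbb E_\xi[\xi\eta].$$
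By Bessel's inequality, the first term has norm at most $e^\varepsilon-1\le2\varepsilon$. By Cauchy–Schwarz, the second satisfies
$$\mathbb E_v\|\mathbb E_\xi[\xi\eta]\|^2\le2\,\mathbb E_v\mathbb E_\xi\big[\|\xi\|^2|\eta|\big]\le4\delta d\le4\varepsilon^2.$$
The triangle inequality in $L^2$ finishes the proof. ∎

### C.2 Proof of Theorem 4

Let $S_1,\dots,S_r$ attain $\Lambda_q(Ck)$. Put $v=\Lambda_q(Ck)/r$ and $b_j=b_q(S_j)$, the latter computed for the actual lengths $k$. Then
$$b_j\le\frac d{6400},\qquad v\le\min\left\{r|S_j|^2,\ \frac d{\varepsilon^2},\ \frac{d|S_j|^2}{b_j}\right\}.\tag{3}$$

We use mean estimation, where the excess loss is $\|n\widehat w-\sum_ix_i\|^2/(2n^2)$. It suffices to find a prior under which every private protocol satisfies $\mathbb E\|n\widehat w-\sum_ix_i\|^2\gtrsim rv$.

**Step 1: revealing the secrets that cross the cuts.** Let $\Pi$ be the transcript, and let $B_j$ consist of the secrets on edges leaving $S_j$. Let $W$ consist of $\Pi$ and all secrets that are not internal to one of the sets $S_j$. Users outside $\bigcup_jS_j$ will hold $x_i=0$.

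A given transcript occurs exactly when every user's messages agree with it. For each user, this is a condition on her data, her coins and her incident secrets. Therefore
$$\Pr[W\mid x]=f_0(W)\prod_{j=1}^rf_j(\Pi,B_j,x_{S_j})\tag{4}$$
for some nonnegative functions $f_j$. So if the data of different sets are independent, they remain independent given $W$. In that case the posterior of set $j$ depends on $W$ only through $(\Pi,B_j)$.

Let $V_j$ consist of $\Pi$ and the part of $B_j$ known to a coalition attaining $b_q(S_j)$. Then $V_j$ is differentially private for every user of $S_j$. The pair $(\Pi,B_j)$ consists of $V_j$ and $b_j$ further bits.

**Step 2: small dimension.** Suppose $\sqrt d<80\varepsilon$. Then (3) gives $b_j=0$ and $v<6400$. Give one user of each set an independent uniform element of $\{\pm e_1\}$, and give everyone else $0$.

The two conditional laws of $V_j$ are at total variation distance at most
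$$\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}<\frac34.$$
Each of the $r$ signs therefore has expected posterior variance at least $1/4$. These variances add by (4), so the error is at least $r/4\gtrsim rv$.

From now on assume $\sqrt d\ge80\varepsilon$.

**Step 3: forming teams.** Define
$$a_j=\min\Big\{|S_j|,\ \Big\lfloor\frac{\sqrt d}{80\varepsilon}\Big\rfloor\Big\},\qquad \iota_j=8a_j^2\varepsilon^2+b_j\le\frac d{400}.$$
Choose $a_j$ *active* users in $S_j$. We claim that
$$ra_j^2\gtrsim v,\qquad a_j^2d/\iota_j\gtrsim v.\tag{5}$$
If $a_j=|S_j|$, both bounds follow from (3). Otherwise $a_j^2\ge d/(160\varepsilon)^2\gtrsim v$, which again gives both.

Let $m_j$ be the largest power of two that is at most $\min\{\max(1,r/4),\ d/(200\iota_j)\}$. By (5), $m_ja_j^2\gtrsim v$.

For each power of two $m$, group the indices with $m_j=m$ into *teams* of exactly $m$ indices, leaving at most $m-1$ over. Fewer than $r/2$ indices are left over in total. For a team $J$, put $n_J=\sum_{j\in J}a_j$. Then $n_J^2\gtrsim|J|v$, so
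$$\sum_{j\in J}\iota_j\le\frac d{200}\ \text{ for every team},\qquad \sum_Jn_J^2\gtrsim rv.\tag{6}$$

**Step 4: the prior.** Draw independent standard Gaussian vectors at three levels:

- $\theta_J$ for each team $J$;
- $\chi_j$ for each $j\in J$;
- $\xi_i$ for each active user $i\in S_j$.

That user holds
$$x_i=d^{-1/2}\operatorname{sign}(\theta_J+\chi_j+\xi_i),$$
with the sign taken coordinatewise. All other users hold $0$. Let $\Theta=(\theta_J)_J$.

**Step 5: information about one set.** Condition on $\Theta$ and $\chi_j$. For an active user $i\in S_j$, the other users' data are then independent of $\xi_i$. So the channel from $\xi_i$ to $V_j$ is $(\varepsilon,\delta)$-differentially private.

By Lemma 9(b), Lemma 9(c) and the triangle inequality,
$$I(\chi_j;V_j\mid\Theta)\le\tfrac12(4a_j\varepsilon)^2=8a_j^2\varepsilon^2.$$
Given $\Theta$, the sets are independent, so Step 1 applies and
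$$I(\chi_j;W\mid\Theta)=I(\chi_j;\Pi,B_j\mid\Theta)\le8a_j^2\varepsilon^2+b_j\ln2\le\iota_j.\tag{7}$$

**Step 6: information about one team.** Let $M_j=\mathbb E[\chi_j\mid W,\Theta]$. By Lemma 9(a) and (7), $\mathbb E\|M_j\|^2\le2\iota_j$.

By (4), the vectors $\chi_j$ are independent given $(W,\Theta)$. For $j\ne j'$, it follows that
$$\mathbb E\langle M_j,M_{j'}\rangle=\mathbb E\langle\chi_j,\chi_{j'}\rangle=0.$$
Let $\Theta_{-J}$ denote the parameters of the other teams, which are independent of $\theta_J$. Lemma 9(b) and (6) give
$$I(\theta_J;W)\le I(\theta_J;W\mid\Theta_{-J})\le\frac12\,\mathbb E\Big\|\sum_{j\in J}M_j\Big\|^2\le\sum_{j\in J}\iota_j\le\frac d{200}.\tag{8}$$

**Step 7: the error.** Let $Y_J$ be the sum of the sign vectors of team $J$, and let $F_J=\mathbb E[Y_J\mid W]$. Then $\|F_J\|\le n_J\sqrt d$.

We have $\mathbb E[Y_J\mid\theta_J]=n_J\phi(\theta_J)$, where $\phi(y)=\mathbb E\operatorname{sign}(y+\mathcal N(0,2))$ acts coordinatewise. The function $\phi$ is odd and bounded by $1$. For a standard Gaussian $y$, two independently noised copies have correlation $1/3$, so
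$$\mathbb E\phi(y)^2=\frac2\pi\arcsin\frac13>\frac15.$$
By Lemma 9(a) and (8), $\mathbb E\|\mathbb E[\phi(\theta_J)\mid W]\|^2\le d/100$. Hence
$$\mathbb E\langle Y_J-F_J,\phi(\theta_J)\rangle\ge\frac{n_Jd}5-n_J\sqrt d\cdot\frac{\sqrt d}{10}=\frac{n_Jd}{10}.$$
Since $\|\phi(\theta_J)\|^2\le d$, Cauchy–Schwarz gives $\mathbb E\|Y_J-F_J\|^2\ge n_J^2d/100$.

The teams are independent under the prior. By (4), they are independent given $W$. As $\widehat w$ is a function of $W$,
$$\mathbb E\Big\|n\widehat w-\sum_ix_i\Big\|^2\ge\frac1d\sum_J\mathbb E\|Y_J-F_J\|^2\ge\frac1{100}\sum_Jn_J^2\gtrsim rv.\qquad∎$$

## D Standard Topologies

### D.1 Proof of Corollary 6

We compute $\Lambda$ up to constants for $1\le k\le d/\Delta$, and for all $k\ge1$ on the complete graph.

Families with $r=1$ contribute $\min\{n^2,d/\varepsilon^2\}$. In a family with $r\ge2$, the smallest set $S$ has size $a\le n/r\le n/2$. The family's value is then at most
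$$\min\left\{n^2,\ \frac{nd}{a\varepsilon^2},\ \frac{nda}{b(S)}\right\}.$$

- *Ring.* Here $b(S)\ge2k$, so the value is $O(nd/(\varepsilon\sqrt k))$. Arcs of length $\lfloor\sqrt k/\varepsilon\rfloor$ attain this.
- *Torus.* Here $b(S)\gtrsim k\sqrt a$, so the value is $O(nd/(\varepsilon k)^{2/3})$. The constraint $b(S)\le d$ also bounds it by $O(nd^2/k^2)$. Squares of side $\lfloor\min\{(k/\varepsilon^2)^{1/3},d/(4k)\}\rfloor$ attain the smaller bound.
- *Expander.* Here $b(S)\gtrsim ka$, so the value is $O(nd/k)$. Singletons attain this.
- *Complete graph.* Here $b(S)\ge an/2$, so the value is at most $2d$.

Attainment is up to constants and the cap $n^2$. If the arcs or squares do not fit in the graph, the corresponding bound is $O(d/\varepsilon^2)$ and the family $\{[n]\}$ suffices. If $k>d$, then $[n]$ is the only admissible set.

These expressions change polynomially when $k$ is rescaled. Corollary 5, applied with lengths $k$ and $\lfloor k/\lambda\rfloor$, gives the stated rates. The last column follows by comparing $E$ with $d/(n^2\varepsilon^2)$. ∎

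### D.2 Proof of Theorem 7

The lower bounds follow from $R_q\ge R_0$. For the upper bounds, fix an integer $k\ge1$. We attain the rate for $k$ using $\widetilde O(k)$ bits per edge.

On the torus and the complete graph we use the passively secure protocol of Ben-Or, Goldwasser and Wigderson (1988). Over private channels, a committee with an honest majority can evaluate a gate on secret-shared bits, or reshare a bit to another such committee. Each operation costs a number of bits polynomial in the committee size. The adversary's view can be simulated exactly from its own inputs and the opened outputs.

The merge is a fixed circuit with $\widetilde O(1)$ gates per slot. We assign each user a committee, which receives shares of her initial slots and performs her part of this circuit.

**Torus.** Use the pools and routing of Theorem 2. Each edge carries $\widetilde O(k)$ wires. By (1) applied to singletons, each user hosts $\widetilde O(k)$ slots. This also holds for a pool of size one, where $s(1)=\widetilde O(1)$.

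A user's committee consists of herself, her right neighbor and her upper neighbor. Any two members of equal or adjacent committees lie in a common $3\times3$ window, which is $2$-connected. Split each private message into two additive shares. Send them, one-time padded, along two internally disjoint paths in that window. A single curious relay learns nothing, and each edge consumes $\widetilde O(k)$ bits.

The curious user thus learns only her own tokens and the pool histograms. If her pool contains the target user, at least half of the pool remains after removing her. Lemma 8 and (2) give privacy, and the error is unchanged.

**Complete graph.** Use a single pool. Each user hosts $\widetilde O(1+n\varepsilon^2)=\widetilde O(n)$ slots. Choose each committee publicly and uniformly at random, of size $\min\{n,O(\log(n/\delta))\}$. Split each private message into $\widetilde O(1)$ additive shares. Send each share, one-time padded, through a relay chosen publicly, uniformly and independently.

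Fix a coalition of size at most $n/3$. By Chernoff and union bounds, the following hold except with probability $\delta/(100n^2)$:

- Every committee has an honest majority.
- Every message has at least one honest relay.
- Every user sits on $\widetilde O(1)$ committees, and so sends and receives $\widetilde O(n)$ messages.
- Every edge carries $\widetilde O(1)$ bits.

If an edge would be overloaded, which is a public event, the protocol outputs $0$. When the four properties hold, the coalition learns only the histogram of the at least $2n/3$ honest users. Lemma 8 and (2) give privacy. Appendix B gives error $\widetilde O(d/(n^2\varepsilon^2))$.

**Ring.** If $k>d$ or $\sqrt k/\varepsilon\ge n/4$, use the whole ring as one pool. Otherwise let $a=\lfloor\sqrt k/\varepsilon\rfloor$, and cut the ring into arcs of between $a$ and $2a$ users. Extend each arc to a pool by adding $a$ users at each end, who take part with $z_i=0$. Each edge lies in $O(1)$ pools, and each user's data enters exactly one. In all cases $s:=s(g)=\widetilde O(k)$.

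Replace the merge by a linear sketch. Number the types $1,\dots,4d$. Let $p$ be a prime of $\widetilde O(1)$ bits exceeding both $4d$ and $\lceil6tg\rceil+h$. A user with histogram $H$ computes
$$\Big(\sum_\tau H_\tau\,\tau^j\bmod p\Big)_{0\le j<2s}.$$
Without overflow, the sum of the sketches determines the pool histogram, because any $2s$ columns of this Vandermonde matrix are linearly independent.

Each edge of the pool supplies a uniform mask in $\mathbb F_p^{2s}$, which one endpoint adds and the other subtracts. Users publish their masked sketches. All masks can be generated from $\widetilde O(k)$ bits per edge, up to total variation $\delta/100$ overall.

After deleting the curious user and subtracting the masks she knows, the messages of each remaining component of a pool are uniform subject to their sum. Her view is therefore a post-processing of the component histograms and her own data.

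A component containing a user who contributes data to that pool has at least $g/4$ members. Indeed, it is either the rest of the ring, or it contains one whole extension of $a\ge g/4$ users. Lemma 8 gives privacy.

There are at most $O(1+n\varepsilon/\sqrt k)$ pools, and only one if $k>d$. Appendix B then gives the claimed error. ∎
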